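# On the Trade-off between Local Queries and Model-Sized Communication Rounds in Decentralized Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In many minimax models, the primal variable is a large network and the dual variable is small. We study how many model-sized communication rounds such problems need. The losses are $L$-smooth and nonconvex-strongly-concave with condition number $\kappa$, the initial gap is $\Delta$, and the graph has diameter $D$. Model-sized messages pass through a $\delta$-contractive compressor. Workers may also exchange a limited number of side bits and make $Q$ stochastic gradient queries.

For every $Q$ above a fixed polynomial threshold, we find an $\epsilon$-stationary point in
$$\tilde O\Big(\frac D\delta\cdot\frac{L\Delta}{\epsilon^2}\cdot\max\Big\{1,\min\Big\{\sqrt\kappa,\Big(\frac{d_y}{\ln Q}\Big)^{1/3}\Big\}\Big\}\Big)$$
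model-sized rounds, where $d_y$ is the dual dimension. The number of side bits is polynomial in the problem parameters, polylogarithmic in the primal dimension, and independent of $Q$ and $\delta$.

We prove a lower bound that matches up to logarithms and applies to arbitrary randomized protocols. It holds on line graphs, in sufficiently high primal dimension, for a compressor that is contractive in expectation. In this model, polynomially many queries therefore replace $\sqrt\kappa$ by $\min\{\sqrt\kappa,d_y^{1/3}\}$, and removing this factor takes exponentially many. We do not claim optimal sample complexity or optimal total bits.

## 1. Introduction

AUC maximization, fair classification and robust learning on distributed data lead to the problem
$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}} f(x,y)=\frac1K\sum_{k=1}^K f^{(k)}(x,y).\tag{1}$$
Worker $k$ has stochastic gradient access to $f^{(k)}$ and communicates with its neighbors in a graph. The goal is to find $x$ with $\|\nabla F(x)\|\le\epsilon$, where $F(x)=\max_yf(x,y)$.

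Zhang, Shi, Qiu, Wang and Gao (2026) combined gradient tracking with error feedback for Eq. (1). They obtained $O(\kappa^4/(K\delta^3(1-\lambda)^4\epsilon^3))$ compressed rounds, where $1-\lambda$ is the spectral gap, and identified the coupling of $x$ and $y$ as the main obstacle. Their algorithm exchanges both variables in every iteration. In their deep learning experiments, however, $x$ is a neural network, while $y$ is a scalar or has one entry per class. This suggests a question:

*If short messages are cheap, how many model-sized rounds does the coupling of $x$ and $y$ force?*

Write $M=L\Delta/\epsilon^2$. Smooth minimization needs $O(M)$ synchronizations of the model. For Eq. (1), accelerated methods need $\tilde O(\sqrt\kappa M)$, and a cutting-plane method on the dual of each proximal subproblem needs $\tilde O(d_yM)$. We show that the answer depends on the number $Q$ of local queries, through the factor
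$$\mathcal H(Q)=\max\Big\{1,\ \min\Big\{\sqrt\kappa,\ \big(d_y/\ln Q\big)^{1/3}\Big\}\Big\}.\tag{2}$$
Two difficulties must be overcome.

1) **Challenges in Algorithmic Design.** Between synchronizations, no worker knows the next primal step $u$. Short messages reveal inner products with $u$, so a worker can evaluate only the linearization of its loss in $x$. *This linearization is not concave in $y$.*

2) **Challenges in the Lower Bound.** A hard instance must hide the coupling from many dual queries of arbitrary norm, while every local loss stays smooth and concave in $y$. Moreover, *the same $d_y$ dimensions must hide arbitrarily many directions*, since $M$ may far exceed $d_y$.

Our contributions are as follows.

- We give an algorithm with $\tilde O(DM\mathcal H(Q)/\delta)$ model-sized rounds and polynomially many side bits. It works on every connected graph, with every contractive compressor, for every $Q$ above a polynomial threshold.
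- We prove that $\Omega(DM\mathcal H(Q)/\delta)$ rounds are necessary on line graphs when $d_x$ is large and the compressor is a random erasure. The bound makes no linear-span assumption, and it includes the uncompressed case $\delta=1$.
- The two bounds give a gap between efficient and inefficient protocols in this model. When $d_y$ exceeds $\kappa^{3/2}$ by a logarithmic factor, polynomially many queries leave the full factor $\sqrt\kappa$, whereas exponentially many remove it.

## 2. Related Works

### 2.1. Minimax Optimization Algorithms

The dimension-free gradient complexity of nonconvex-strongly-concave problems is $\tilde\Theta(\sqrt\kappa M)$ (Lin et al., 2020b; Zhang et al., 2021). Zhou (2026) studies the sharp dependence on $\kappa$ with stochastic gradients. Gladin et al. (2020) use cutting planes when one variable has small dimension. Prox-linear methods avoid $\kappa$ for composite losses (Drusvyatskiy & Paquette, 2019). There the coupling is affine in $y$, so linearization preserves concavity.

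### 2.2. Communication-Efficient Decentralized Optimization

Decentralized minimax methods include those of Xian et al. (2021) and Zhang et al. (2024). Sharma et al. (2022) and Zhang et al. (2026) add compression.

Huang et al. (2022) proved lower bounds for compressors that are contractive in expectation, and nearly matched them by repeated compression. We use their repetition scheme. The erasure operator appears in Koloskova et al. (2019) and in the online lower bounds of Yang et al. (2026). Gaussian sketches with shared randomness are used by Yue et al. (2023). Splitting a chain between distant workers goes back to Arjevani & Shamir (2015) and Scaman et al. (2017).

### 2.3. Ball Acceleration, Sampling and Hidden Directions

The closest algorithmic work is Carmon et al. (2021), who apply ball acceleration (Carmon et al., 2020a) to the softmax of finitely many convex losses. Our momentum damping is a strongly convex variant of that in Carmon et al. (2022). Belloni et al. (2015) optimize approximately convex functions by sampling.

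Our lower bound uses random hidden directions, as in parallel optimization (Nemirovski, 1994). Its dual part is inspired by the wall function of Bubeck et al. (2019). The use of a chain with an on-site potential, and of a soft projection, follows Carmon et al. (2020b). We are not aware of an earlier bound of the form (2) for minimax problems.

## 3. Decentralized Minimax Algorithm with Few Model-Sized Rounds

### 3.1. Problem Setup

**Assumption 3.1.** Each call to $\mathcal C:\mathbb R^{d_x}\to\mathbb R^{d_x}$ satisfies $\mathbb E\|v-\mathcal C(v)\|^2\le(1-\delta)\|v\|^2$, conditionally on the past, where $\delta\in(0,1]$. The sender sees the output.

This includes the pointwise contractive operators of Zhang et al. (2026), such as Top-K.

**Assumption 3.2.** The graph is undirected, connected and known to the workers. It has $K\ge2$ vertices and diameter $D$.

**Definition 3.3.** A *protocol* is a sequence of steps of three kinds.

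- In a *query*, one worker calls its oracle at a point of its choice.
- In a *side step*, one worker posts one bit that all workers see. The bit can be relayed along a spanning tree.
- In a *round*, every worker chooses $v\in\mathbb R^{d_x}$ and sends $\mathcal C(v)$ to its neighbors.

The workers share randomness, and each choice may be any measurable function of what the worker has seen. The kind of the next step, and who performs it, are determined by the shared randomness and the side bits so far.

An *$(R,S,Q)$-protocol* schedules at most $R$ rounds, $S$ side steps and $Q$ queries, whatever the bits are. It *solves* an instance if worker 1 outputs $x$ with $\|\nabla F(x)\|\le\epsilon$ with probability at least $2/3$.

### 3.2. Algorithm

We rescale so that $L=\epsilon=1$, and write $q=d_y$. A vector $u$ is *split* if $u=\frac1K\sum_ku^{(k)}$ and worker $k$ knows the share $u^{(k)}$.

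Algorithm 1 approximately minimizes $\Phi_c(x)=F(x)+\|x-c\|^2$ for a sequence of centers $c$. Each stage halves a bound $E$ on the optimality gap. A stage uses a surrogate $\tilde F$ of $F$ and, at a common point $\bar x$, a convex model $m(u)$ of $\tilde F(\bar x+u)$. A parameter $\ell\in[1,q]$, of order $\min\{q,\ln Q\}$, selects one of two cases.

**Case A: $\sqrt\kappa\le(q/\ell)^{1/3}$.** Set $T=\lceil5\sqrt\kappa\rceil$, $\tilde F=F$ and $m(u)=F(\bar x)+\langle\nabla F(\bar x),u\rangle$.

**Case B: otherwise.** Set
$$T=\Big\lceil6\big(q(1+\ln\kappa)/\ell\big)^{1/3}\Big\rceil,\qquad\eta=\frac E{2q(1+\ln\kappa)}.$$
Let $f_\eta^{(k)}(x,y)=\mathbb Ef^{(k)}(x,y+\sqrt\eta\zeta)$ with $\zeta\sim N(0,I_q)$, and let $G_k(y)=\nabla_xf^{(k)}_\eta(\bar x,y)$. Multipliers in $\mathcal P=\{(p_1,\dots,p_K):\sum_kp_k=0\}$ decouple the dual variables of the workers:
$$\tilde F(x)=\inf_{\mathcal P}\frac1K\sum_k\eta\ln\int e^{(f^{(k)}_\eta(x,y)+\langle p_k,y\rangle)/\eta}\,dy,\tag{3}$$
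$$m(u)=\inf_{\mathcal P}\frac1K\sum_km_k(u,p_k),\qquad m_k(u,p)=\eta\ln\int e^{(f^{(k)}_\eta(\bar x,y)+\langle G_k(y),u\rangle+\langle p,y\rangle)/\eta}\,dy.\tag{4}$$

**Damped Step in a Ball.** Put $\omega=T^2/4$ and $b=(24E/T^3)^{1/2}$. Let $\mathrm{Proj}_b$ be the projection onto the ball of radius $b$ about the origin. Given $w\in\mathbb R^{d_x}$, define
$$u=\mathrm{Proj}_b\Big(-\frac{w+2(\bar x-c)}{1+\omega}\Big),\qquad g=w+u+2(\bar x-c),\qquad\theta=\min\Big\{1,\frac{\omega b}{\|g\|}\Big\},\tag{5}$$
$$x'=(1-\theta)x+\theta(\bar x+u),\qquad v'=\Big(1-\frac\theta T\Big)v+\frac\theta T(\bar x+u-g).\tag{6}$$
We call $w$ a *target* if $w\in\partial m(u)$ for the $u$ in Eq. (5).

**Algorithm 1** (Sketched Langevin ball acceleration)

1. Set $c_0=0$ and $J=\lceil64M\rceil$.
2. For $j=0,\dots,J-1$:
   - Set $c=x=c_j$ and $E=2M$.
   - While $E>1/(64\kappa)$, run one stage: set $v=x$, repeat (a)–(d) $3T$ times, and then halve $E$.
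     - (a) Set $\bar x=(1-1/T)x+v/T$.
     - (b) Compute a split approximation of a target, using only queries and side bits (Lemma B.6).
     - (c) Turn it into a common vector $\hat w$, using compressed rounds (Lemma B.7).
     - (d) Update $(x,v)$ by Eqs. (5)–(6) with $w=\hat w$.
   - Set $c_{j+1}=x$.
3. Output the $c_{j+1}$ for which $\|c_{j+1}-c_j\|$ is smallest.

## 4. Convergence Analysis

### 4.1. Assumption

**Assumption 4.1.** Each $\nabla f^{(k)}$ is $L$-Lipschitz, and each $f^{(k)}(x,\cdot)$ is $\mu$-strongly concave. We write $\kappa=L/\mu$.

**Assumption 4.2.** A query returns a fresh unbiased estimate of $\nabla f^{(k)}$ with variance at most $\sigma^2$.

**Assumption 4.3.** $F(0)-\inf F\le\Delta$, and $\|\nabla f^{(k)}(0,0)\|\le G_0$ for all $k$.

These parameters are known to the workers. Mean-square smoothness is not needed. We set
$$\Lambda=\max\{3,\ K,\ \kappa,\ d_y,\ \ln d_x,\ M,\ \sigma/\epsilon,\ G_0/\epsilon\}.$$

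### 4.2. Convergence Rate

**Theorem 4.4.** *There is an absolute constant $C_0$ with the following property. Suppose that Assumptions 3.1, 3.2 and 4.1–4.3 hold, that $M\ge1$, and that $Q\ge(d_x\Lambda)^{C_0}$. Then, for a suitable $\ell$, Algorithm 1 is an $(R,S,Q)$-protocol that solves Eq. (1) with*
$$R\le C_0\,\frac D\delta\,M\,\mathcal H(Q)\,\ln^3\Lambda,\qquad S\le\Lambda^{C_0}.$$

**Theorem 4.5.** *There are absolute constants $c_1,C_1>0$ with the following property. Let the graph be a line. Let each call to $\mathcal C$ independently return its input with probability $\delta$ and zero otherwise. Suppose that*
$$M\ge C_1,\qquad G_0\ge C_1\epsilon,\qquad Q\ge\kappa M,\qquad d_x\ge C_1\kappa^3M^2(S+\ln Q).$$
*Then every $(R,S,Q)$-protocol that solves all instances satisfying Assumptions 4.1–4.3 has*
$$R\ge c_1\,\frac D\delta\,M\,\mathcal H(Q).$$
*This remains true if queries return exact values and gradients.*

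*Remark 4.6.* Take $S=\Lambda^{C_0}$. The dimension condition of Theorem 4.5 then holds once $d_x\ge\Lambda^C\ln Q$ for an absolute constant $C$. Under the remaining hypotheses, the two bounds differ by $O(\ln^3\Lambda)$. For $Q=(d_x\Lambda)^{O(1)}$, the optimal number of rounds is $\frac D\delta M\min\{\sqrt\kappa,d_y^{1/3}\}$, up to powers of $\ln(d_x\Lambda)$. For $\ln Q\ge d_y$, it is $\frac D\delta M$, up to powers of $\ln\Lambda$.

*Remark 4.7.* On a line with the usual gossip weights, $D=\Theta((1-\lambda)^{-1/2})$. The network and the compressor thus contribute the factor $\delta^{-1}(1-\lambda)^{-1/2}$.

*Remark 4.8.* The scope of the results is as follows.

- They count model-sized rounds. They do not determine the optimal total number of bits.
- The polynomials have large degree, so Algorithm 1 uses more samples than the method of Zhang et al. (2026). Local arithmetic is not charged.
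- For $\delta<1$, the operator in Theorem 4.5 is contractive only in expectation. We do not claim that $1/\delta$ is necessary for pointwise contractive operators. The factor $DM\mathcal H(Q)$ is necessary even without compression.

### 4.3. Proof Sketch

The softmax in Eq. (3) has bias about $\eta d_y$, so accuracy $E$ requires $\eta\approx E/d_y$. Linearization changes the loss by at most $\|u\|^2/2$. Hence, for $\|u\|^2\le\eta\ell$, the integrand in Eq. (4) is within a factor $e^\ell$ of a log-concave function. A worker can sample from it with $e^{O(\ell)}$ times polynomially many queries, using one short sketch of $u$.

The workers can therefore optimize over a ball of radius $b\approx\sqrt{E\ell/d_y}$ with a single synchronization. Acceleration covers the distance $\sqrt E$ in $(\sqrt E/b)^{2/3}\approx(d_y/\ell)^{1/3}$ such steps.

For the lower bound, a front of width $T$ must travel along a chain of length about $TM$. Adjacent links belong to opposite ends of the network. Each link is enforced by a multiplier that points in a random dual direction. This direction stays invisible until the preceding primal direction arrives, provided that $d_y\gtrsim T^3\ln Q$. An adaptive threshold keeps only $O(T^3)$ multipliers active at any point, so all links can share one dual space.

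## 5. Conclusions

In high primal dimension and with a limited side channel, we determined the worst-case number of model-sized rounds for Eq. (1) up to logarithms. The cost of the primal-dual coupling is $\mathcal H(Q)$, which depends jointly on the condition number, the dual dimension and the query budget. Whether the cube-root rate can be reached with nearly optimal sample complexity remains open.

## A. Terminology

We write $d=d_x$ and $q=d_y$. The letter $C$ denotes absolute constants. Other auxiliary symbols are local to each appendix.

The word *poly* means at most $\Lambda^C$. *Accurately* means with error and failure probability at most $\Lambda^{-C}$, for any prescribed $C$; the exponents in the cost then depend on that $C$. Each routine fixes its number of calls and its tolerances before its subroutines fix theirs, so these choices are not circular.

To *announce* a number is to clip it to a poly range, round it to precision 1/poly, and post it. This costs $O(\ln\Lambda)$ side bits.

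A law $\pi$ satisfies $\mathrm{LSI}(\alpha)$ if $\mathrm{KL}(\rho\|\pi)\le\frac1{2\alpha}\mathbb E_\rho\|\nabla\ln(\rho/\pi)\|^2$ for all $\rho$. We write $\operatorname{osc}h=\sup h-\inf h$. We use the following known facts.

**(F1)** (Lin et al., 2020a.) If $L=1$, then $F$ is $2\kappa$-smooth and $\nabla F(x)=\nabla_xf(x,y^*(x))$, where $y^*(x)$ is the maximizer. Also, $F+\frac12\|\cdot\|^2$ is convex, being a maximum of convex functions.

**(F2)** (Bakry–Émery and Holley–Stroock; see Vempala & Wibisono, 2019.) If $U$ is $\alpha$-strongly convex, then $e^{-U}$ satisfies $\mathrm{LSI}(\alpha)$. Adding to a potential a function of oscillation at most $a$ turns $\mathrm{LSI}(\alpha)$ into $\mathrm{LSI}(e^{-a}\alpha)$.

**(F3)** (Vempala & Wibisono, 2019, Theorem 1.) Let $\pi\propto e^{-U}$ on $\mathbb R^q$ satisfy $\mathrm{LSI}(\alpha)$, with $\|\nabla^2U\|\le L_U$. For $h\le\alpha/(4L_U^2)$, the law $\rho_t$ of the chain $y_{t+1}=y_t-h\nabla U(y_t)+\sqrt{2h}\zeta_t$ satisfies
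$$\mathrm{KL}(\rho_t\|\pi)\le e^{-\alpha ht}\,\mathrm{KL}(\rho_0\|\pi)+8hqL_U^2/\alpha.$$

**(F4)** (Sudakov–Fernique; see Vershynin, 2018.) If $H$ is $a$-Lipschitz on a bounded set, and $\gamma,\zeta$ are standard Gaussian vectors, then $\mathbb E\sup_t\langle H(t),\gamma\rangle\le a\,\mathbb E\sup_t\langle t,\zeta\rangle$.

**(F5)** (Baraniuk et al., 2008.) Let $A\in\mathbb R^{n\times N}$ have independent uniform entries $\pm n^{-1/2}$, where $N\ge2$ and $n\ge Ck\ln N$. With probability at least $0.99$, every $k$-sparse $z$ satisfies $\frac12\|z\|\le\|Az\|\le2\|z\|$.

## B. Convergence Analysis of Algorithm 1

Replacing $f(x,y)$ by $L\epsilon^{-2}f(\epsilon x/L,\epsilon y/L)$ gives $L=\epsilon=1$, $\mu=1/\kappa$ and $\Delta=M$. The quantities $E$, $\eta$, $b$ and their inverses are poly. In Case B, the choice of $T$ gives
$$(2b)^2\le\eta\ell.\tag{7}$$

### B.1. Useful Lemma

**Lemma B.1.** *In both cases, $m$ and $\tilde F+\frac12\|\cdot\|^2$ are convex, $\operatorname{osc}(\tilde F-F)\le E/4$, and for all $u$,*
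$$m(u)-\tfrac12\|u\|^2\le\tilde F(\bar x+u)\le m(u)+\big(\tfrac\omega4-\tfrac12\big)\|u\|^2.\tag{8}$$

*Proof.* Case A follows from (F1) and $\omega/4\ge\kappa+\frac12$.

In Case B, Hölder's inequality shows that the log-integral of exponentials of convex functions is convex. Partial minimization over $\mathcal P$ preserves convexity. This gives both convexity claims. Since $\omega/4\ge1$, Eq. (8) follows from
$$|f^{(k)}_\eta(\bar x+u,y)-f^{(k)}_\eta(\bar x,y)-\langle G_k(y),u\rangle|\le\tfrac12\|u\|^2.\tag{9}$$

Let $f_k^*(x,p)=\max_y\{f^{(k)}(x,y)+\langle p,y\rangle\}$. Then $F(x)=\min_{\mathcal P}\frac1K\sum_kf_k^*(x,p_k)$, with equality at $p_k=-\nabla_yf^{(k)}(x,y^*(x))$. We have $f^{(k)}-\eta q/2\le f_\eta^{(k)}\le f^{(k)}$. Compare each integrand in Eq. (3) with Gaussians of variance $\eta$ and $\kappa\eta$ centered at the maximizer. The $k$-th summand minus $\frac{\eta q}2\ln(2\pi\eta)$ then lies in
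$$\big[f_k^*-\tfrac{\eta q}2,\ f_k^*+\tfrac{\eta q}2\ln\kappa\big].$$
This interval has length $E/4$. ∎

Let $\tilde\Phi=\tilde F+\|\cdot-c\|^2$. It is 1-strongly convex; call its minimizer $z$. Define the potential function
$$P(x,v)=\tilde\Phi(x)-\tilde\Phi(z)+\tfrac12\|v-z\|^2.$$

**Lemma B.2.** *If $w$ is a target and $P(x,v)\le3E$, then $P(x',v')\le(1-1/T)P(x,v)$.*

*Proof.* The projection in Eq. (5) gives $g=-(\omega+t)u$ for some $t\ge0$, where $t=0$ unless $\|u\|=b$. Hence $\theta g=-\omega u$, and either $\theta=1$ or $\|u\|=b$.

The function $h(u')=m(u')-\frac12\|u'\|^2+\|\bar x+u'-c\|^2$ is 1-strongly convex, and $g\in\partial h(u)$. Put $x^+=\bar x+u$ and $l(\cdot)=h(u)+\langle g,\cdot-x^+\rangle$. By Eq. (8),
$$\tilde\Phi\ge l+\tfrac12\|\cdot-x^+\|^2,\qquad\tilde\Phi(x^+)\le h(u)+\tfrac\omega4\|u\|^2.$$

Let $a=\theta/T\le\frac12$. The quadratic
$$\psi=a\big(l+\tfrac12\|\cdot-x^+\|^2\big)+\tfrac{1-a}2\|\cdot-v\|^2$$
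has identity Hessian and minimizer $v'$. Dropping its second term and minimizing gives $\psi(v')\ge a\,l(v)-a^2\|g\|^2$. Here $a^2\|g\|^2=\frac\omega4\|u\|^2$, and
$$a\,l(v)=\theta l(\bar x)-(\theta-a)l(x)\ge\theta h(u)+\omega\|u\|^2-(\theta-a)\tilde\Phi(x).$$
Since $\frac12\|z-v'\|^2=\psi(z)-\psi(v')$, we obtain
$$\tfrac12\|z-v'\|^2\le a\tilde\Phi(z)+\tfrac{1-a}2\|z-v\|^2-\theta h(u)-\tfrac{3\omega}4\|u\|^2+(\theta-a)\tilde\Phi(x).$$
Convexity gives $\tilde\Phi(x')\le(1-\theta)\tilde\Phi(x)+\theta h(u)+\frac\omega4\|u\|^2$. Adding the two inequalities,
$$P(x',v')\le(1-a)P(x,v)-\tfrac\omega2\|u\|^2.$$
If $\theta=1$, the claim follows. Otherwise, $\frac\omega2\|u\|^2=3E/T\ge P(x,v)/T$. ∎

For the next three lemmas, consider Case B. Fix a worker $k$, a multiplier $p$, and $u$ with $\|u\|^2\le\eta\ell$. Write
$$G=G_k,\qquad\psi(y)=f_\eta^{(k)}(\bar x,y)+\langle p,y\rangle,\qquad U=-\frac{\psi+\langle G,u\rangle}\eta,\qquad\pi\propto e^{-U}.$$
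Let $y^\circ$ maximize $\psi$. Gaussian integration by parts gives, for any vector $a$,
$$DG(y)^\top a=\eta^{-1/2}\,\mathbb E\big[\zeta\,\langle\nabla_xf^{(k)}(\bar x,y+\sqrt\eta\zeta),a\rangle\big].\tag{10}$$
The map $G$ is 1-Lipschitz. By Eq. (10), $DG$ is $\eta^{-1/2}$-Lipschitz in operator norm. Thus $\|\nabla^2U\|\le(1+\sqrt\ell)/\eta$.

**Lemma B.3.** *The law $\pi$ satisfies $\mathrm{LSI}(e^{-\ell}/(\kappa\eta))$ and $\mathbb E_\pi\|y-y^\circ\|^2\le3\kappa^2\eta q$. Moreover,*
$$\nabla m_k(u,p)=\mathbb E_\pi(G(y),y),\qquad0\preceq\nabla^2m_k\preceq6\kappa^2qI,\qquad\nabla^2_{pp}m_k\succeq\frac I{1+\sqrt\ell}.$$

*Proof.* By Eq. (9), $U$ differs from a $\frac1{\kappa\eta}$-strongly convex function by a function of oscillation at most $\ell$. Fact (F2) gives the first claim.

Let $X=\mathbb E_\pi\|y-y^\circ\|^2$. Integration by parts yields
$$\eta q=\mathbb E_\pi\langle\eta\nabla U,y-y^\circ\rangle\ge X/\kappa-\|u\|\sqrt X\ge X/(2\kappa)-\kappa\|u\|^2/2.$$
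Since $\|u\|^2\le\eta q$, this proves the moment bound.

Differentiating under the integral gives the gradient formula and $\nabla^2m_k=\mathrm{Cov}_\pi(G(y),y)/\eta$. The trace of this matrix is at most $2X/\eta$. Finally, for a unit vector $e$, integration by parts and Cauchy–Schwarz give
$$1=\big(\mathbb E\langle e,y-\mathbb Ey\rangle\langle e,\nabla U\rangle\big)^2\le\mathrm{Var}\langle e,y\rangle\cdot\mathbb E\,e^\top\nabla^2Ue.$$
This proves the last claim. ∎

Suppose $u$ is split with poly shares. To *sketch* it, draw fresh shared vectors $\gamma_1,\dots,\gamma_n\sim N(0,I_d)$, where $n$ is poly. Each worker announces every $\langle\gamma_j,u^{(k)}\rangle$. Except with 1/poly probability, no clipping occurs, and all workers learn numbers $s_j$ with $|s_j-\langle\gamma_j,u\rangle|\le1/n$.

Put $\hat u=\frac1n\sum_js_j\gamma_j$. By Chebyshev's inequality, $\frac1n\sum_js_j^2$ also estimates $\|u\|^2$ accurately. This norm estimate applies to any split vector with poly shares.

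**Lemma B.4.** *Without clipping, every fixed seminorm $\mathsf N$ satisfies*
$$\mathbb E\,\mathsf N(\hat u-u)\le(3\|u\|+1)\,n^{-1/2}\,\mathbb E\,\mathsf N(\gamma_1).$$

*Proof.* In distribution,
$$\frac1n\sum_j\langle\gamma_j,u\rangle\gamma_j=\frac Xnu+\frac{\|u\|\sqrt X}n\gamma^\perp,$$
where $X\sim\chi^2_n$ and $\gamma^\perp$ is an independent standard Gaussian on $u^\perp$. Jensen's inequality gives $\mathbb E\,\mathsf N(\gamma^\perp)\le\mathbb E\,\mathsf N(\gamma_1)$ and $\mathsf N(u)\le\sqrt{\pi/2}\,\|u\|\,\mathbb E\,\mathsf N(\gamma_1)$. Also, $\mathbb E|X/n-1|\le\sqrt{2/n}$. Rounding contributes at most $\mathbb E\,\mathsf N(\gamma_1)/n$. ∎

**Lemma B.5.** *Let $u$ be split with poly shares, and let $\|\bar x\|$ and $\|p\|$ be poly. Worker $k$ can compute $\nabla m_k(u,p)$ accurately with poly side bits and $(d\Lambda e^\ell)^C$ queries.*

*Proof.* The norm $\|y^\circ\|\le\kappa\|\nabla\psi(0)\|$ is poly. By Lemma B.3 and Chebyshev's inequality, it suffices to average $y$, and a stochastic $x$-gradient at $(\bar x,y+\sqrt\eta\zeta)$, over poly independent samples $y\sim\pi$. We therefore show how to draw a sample to total variation error $O(\tau)$, for a prescribed $\tau=1/\text{poly}$.

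*Step 1: a fixed perturbed potential.* Let $r\ge1$ be a poly radius, chosen in Step 2, and put
$$\mathsf N(a)=\sup_{\|y\|\le2r}\|DG(y)^\top a\|.$$
Apply (F4) to $(y,e)\mapsto DG(y)e$ on $\{\|y\|\le2r,\ \|e\|\le1\}$. This gives $\mathbb E\,\mathsf N(\gamma_1)\le(1+\eta^{-1/2})(2r+1)\sqrt q$. By Lemma B.4 and Markov's inequality, a sketch of poly size satisfies, with probability at least $1-\tau$,
$$\mathsf N(\hat u-u)\le\min\{1,\tau\eta/(4r)\},\qquad\|\hat u-u\|\le\sqrt d.$$

Condition on such a sketch. Let $\chi$ be a fixed smooth radial cutoff with values in $[0,1]$, equal to 1 on the unit ball and to 0 outside radius 2. Define
$$U^\dagger(y)=U(y)-\eta^{-1}\chi(y/r)\,\langle G(y)-G(0),\hat u-u\rangle.$$
The following bounds do not depend on $r$.

- We have $|U^\dagger-U|\le\tau/2$. So $\pi^\dagger\propto e^{-U^\dagger}$ is within $\tau$ of $\pi$ in total variation, and it satisfies $\mathrm{LSI}(\alpha)$ with $\alpha=e^{-\ell-1}/(\kappa\eta)$.
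- We have $-\eta\nabla U^\dagger=\nabla\psi+e(\cdot)$, where $\|e(y)\|\le\|u\|+C$.
- We have $\|\nabla^2U^\dagger\|\le\text{poly}\cdot\sqrt d$.

*Step 2: the exact chain.* Run the chain of (F3) for $U^\dagger$ from $y_0\sim N(0,I)$. By the LSI, the initial divergence is at most $\frac1{2\alpha}\mathbb E\|\nabla U^\dagger(y_0)-y_0\|^2\le e^\ell\cdot\text{poly}$. By (F3) and Pinsker's inequality, some step size $h\le\eta$ gives total variation error $\tau$ after $n_1\le(d\Lambda e^\ell)^C$ steps. The number $n_1$ does not depend on $r$.

Put $s=h/\eta$, $o_0=0$ and $o_{t+1}=(1-s)o_t+\sqrt{2h}\zeta_t$. Each $o_t$ is a centered Gaussian with covariance at most $2\eta I$. The map $y\mapsto y+s\nabla\psi(y)$ is a $(1-s/\kappa)$-contraction fixing $y^\circ$. Hence $y'_t=y_t-o_t-y^\circ$ satisfies
$$\|y'_{t+1}\|\le(1-s/\kappa)\|y'_t\|+s\,(2\|o_t\|+\|u\|+C).$$
With probability at least $1-\tau$,
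$$\max_{t\le n_1}\|o_t\|\le\sqrt{2\eta}\,\big(\sqrt q+\sqrt{2\ln(n_1/\tau)}\big).$$
This bound is poly, because $\ell\le q$ and $\ln d\le\Lambda$. We can thus choose a poly $r$ such that the whole chain stays in $\{\|y\|<r\}$ with probability at least $1-2\tau$.

*Step 3: simulation.* For $\|y\|<r$, we have $-\eta\nabla U^\dagger(y)=\nabla\psi(y)+DG(y)^\top\hat u$. The worker knows $\hat u$. By Eq. (10), one query gives an unbiased estimate of this vector with variance at most $d\cdot\text{poly}$.

By convexity of the divergence, a gradient estimate with mean-square error $\varepsilon^2$ changes a transition by at most $h\varepsilon^2/4$ in divergence. Averaging $(d\Lambda e^\ell)^C$ queries makes the total variation error at most $\tau/n_1$ per step. Coupling the simulated and exact chains until they leave the ball proves the claim. ∎

**Lemma B.6.** *If $\|\bar x\|$ and $\|c\|$ are poly, the workers can accurately compute a target as a split vector with poly shares. They use poly side bits, $(d\Lambda e^\ell)^C$ queries and no rounds.*

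*Proof.* In Case A, the target is $\nabla F(\bar x)$. The map $y\mapsto y+\nabla_yf(\bar x,y)$ is a $(1-1/\kappa)$-contraction. Iterating it from 0 with announced minibatch gradients finds $y^*(\bar x)$ accurately. Minibatch $x$-gradients at the resulting point are the required shares.

In Case B, consider
$$\varphi(u,\mathbf p)=\frac1K\sum_km_k(u,p_k)+\frac{1+\omega}2\|u\|^2+2\langle\bar x-c,u\rangle.$$
By Eq. (7), Lemma B.3 applies whenever $\|u\|\le2b$. There, the Hessian of $\varphi$ is at most $L_1I$ for a poly $L_1$.

It is also at least $I/\text{poly}$. Indeed, the Hessian form $H_k$ of $m_k$ is nonnegative, so for $t\in[0,1]$,
$$H_k(a,e)\ge t\,\big(\tfrac12H_k(0,e)-H_k(a,0)\big).$$
Take $t=1/(12\kappa^2q)$. The negative term is then at least $-\frac12\|a\|^2$, and the quadratic in $u$ absorbs it.

Let $(u^*,\mathbf p^*)$ minimize $\varphi$ over $\{\|u\|\le b\}\times\mathcal P$. Its norm is poly, by strong convexity and the poly bound on $\nabla\varphi(0,0)$. The optimality conditions show that $w=\frac1K\sum_k\nabla_um_k(u^*,p_k^*)$ lies in $\partial m(u^*)$ and that Eq. (5) returns $u^*$. So $w$ is a target.

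Run projected gradient descent from $(0,0)$ with step $1/L_1$. The exact iteration contracts by a factor $1-1/\text{poly}$. Keep $u$ split and $\mathbf p$ common, as follows.

1. Each worker obtains $\nabla m_k$ from Lemma B.5.
2. It announces the $p$-part, and uses the $u$-part to update its own share.
3. The workers estimate the norm of the new $u$ by a sketch, and rescale all shares by the same factor to project.

An error of 1/poly per step keeps $\|u\|\le2b$ and gives the required accuracy after poly steps. The norm of a share grows by at most an additive poly per step. One last use of Lemma B.5 gives the shares of $w$. ∎

**Lemma B.7.** *Given a split vector with poly shares, all workers can accurately obtain one identical approximation of it in $O(D\delta^{-1}\ln\Lambda)$ rounds.*

*Proof.* To send $a$ over an edge, start from $\hat a=0$ and repeat $\hat a\leftarrow\hat a+\mathcal C(a-\hat a)$. After $n$ rounds, $\mathbb E\|a-\hat a\|^2\le(1-\delta)^n\|a\|^2$. So $O(\delta^{-1}\ln\Lambda)$ rounds transmit a vector of poly norm accurately.

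Sum the shares, level by level, along a spanning tree of depth at most $D$. Fix in advance a maximal $\tau$-separated subset of $\mathbb R^d$, with $\tau=1/\text{poly}$. The root rounds the average to a nearest point of this set, which changes it by at most $\tau$. That point is sent down the tree with error below $\tau/2$ on each edge. Each receiver recovers it exactly by rounding. ∎

### B.2. Proof of Theorem 4.4

*One stage.* Suppose $\|c\|$ is poly, $\Phi_c(c)-\min\Phi_c\le2M$, and $\Phi_c(x)-\min\Phi_c\le E$. Lemma B.1 and strong convexity give $P(x,x)\le5E/2$.

As long as $P\le3E$, the points $x$, $v$ and $z$ have poly norm, and so does the target of Lemma B.6. Eqs. (5)–(6) are poly-Lipschitz in $w$ within distance 1 of that target. The function $\tilde\Phi$ is convex and has bounded oscillation relative to $\Phi_c$, so it is poly-Lipschitz on balls of poly radius.

Lemmas B.6 and B.7 can therefore make $\hat w$ so accurate that the new potential changes by at most $E/(10T)$. By Lemma B.2, each step then satisfies
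$$P(x',v')\le(1-1/T)P(x,v)+E/(10T).$$
This preserves $P\le3E$. After $3T$ steps, $P\le\frac52e^{-3}E+\frac E{10}\le\frac E4$. By Lemma B.1, $\Phi_c(x)-\min\Phi_c\le E/2$.

*The outer loop.* After the last stage, $c_{j+1}$ minimizes $\Phi_{c_j}$ to accuracy $1/(64\kappa)$. Thus
$$F(c_{j+1})+\|c_{j+1}-c_j\|^2\le F(c_j)+\frac1{64\kappa}.$$
By induction, $F(c_j)-\inf F\le2M$ and $\|c_j\|$ is poly for all $j<J$. This verifies the hypotheses used above. Summing gives $\min_j\|c_{j+1}-c_j\|^2\le1/32$.

Since $\Phi_{c_j}$ is $4\kappa$-smooth, $\|\nabla\Phi_{c_j}(c_{j+1})\|^2\le1/8$. The output therefore satisfies
$$\|\nabla F\|\le\sqrt{1/8}+2\sqrt{1/32}<1.$$

*The cost.* There are $O(MT\ln\Lambda)$ steps, so a union bound makes all subroutines succeed with probability at least $2/3$. Their schedules are fixed in advance. In total they use poly side bits, $O(D\delta^{-1}MT\ln^2\Lambda)$ rounds, and at most $(d\Lambda e^\ell)^{C'}$ queries, for an absolute constant $C'$.

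Take $C_0\ge2C'$ and $\ell=\min\{q,\ln Q/(2C')\}$. Then $\ell\ge1$, at most $Q$ queries are made, and $T=O(\mathcal H(Q)\ln^{1/3}\Lambda)$. ∎

## C. Analysis of the Lower Bound

Fix integers $T\ge16$ and $N\ge2T$. Put
$$\gamma=T^{-3/2},\qquad\nu=T^{-2}\le\gamma,\qquad n=\lfloor q/2\rfloor.$$
Let $A=[a_1,\dots,a_N]$ and $W=[w_1,\dots,w_N]$ have independent columns, uniform on $\{\pm n^{-1/2}\}^n$ and $\{\pm d^{-1/2}\}^d$ respectively. Let $\mathcal G$ be the event that:

- $|\langle a_i,a_j\rangle|\le\gamma$ for all $i\ne j$;
- $\frac12\|z\|\le\|Az\|\le2\|z\|$ for all $72T^3$-sparse $z$;
- $\frac12\|z\|\le\|Wz\|\le2\|z\|$ for all $z$.

By Hoeffding's inequality and (F5), $\Pr(\mathcal G)\ge0.9$ if $n\ge CT^3\ln N$ and $d\ge CN^2$.

**The coupling.** For $I\subseteq\{1,\dots,N\}$, $\beta\in\mathbb R^I$ and $y\in\mathbb R^n$, define
$$\Gamma_I(\beta,y)=\min_{p\in\mathbb R^n,\ s\in\mathbb R}\Big\{J(\beta,p,s)-\langle p,y\rangle+T^2\sum_{i\in I}(r_i)_+\Big\},\qquad r_i=\beta_i+\langle a_i,p\rangle-\gamma s,$$
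where, with $\rho=(\|\beta_+\|^2+\|p\|^2)^{1/2}$,
$$J=\tfrac12\rho^2+\tfrac12s^2+\tfrac12(\rho-s)_+^2+\tfrac12(-\rho-s)_+^2.$$
The last two terms sum to the squared distance from $(\beta,p,s)$ to the convex cone $\{\rho\le s\}$. So $J$ is convex, has a 3-Lipschitz gradient, and is 1-strongly convex in $(p,s)$.

The minimizer is characterized by multipliers $z_i\in[0,T^2]$ such that $z_i=0$ if $r_i<0$, $z_i=T^2$ if $r_i>0$, and
$$\nabla_pJ+Az=y,\qquad\partial_sJ=\gamma\|z\|_1.\tag{11}$$
Here $z_i=0$ for $i\notin I$. Since $\partial_sJ<0$ when $s<0$, the minimizer has $s=(\rho-s)_++\gamma\|z\|_1$. Consequently,
$$\max\{\rho/2,\gamma\|z\|_1\}\le s\le\rho+\gamma\|z\|_1,\qquad\nabla_{(\beta,p)}J=\theta\,(\beta_+,p)\ \text{ for some }\theta\in[1,2].\tag{12}$$

**The chain.** Let $v(t)=\operatorname{dist}(t,[-\frac14,\frac14]\cup\{T\})$. Define $V$ by $V(0)=0$ and $V'(t)=-v(t)+2(t-T)_+$. Then $V$ is 1-smooth, vanishes on $[-\frac14,\frac14]$, is nonpositive on $[0,T]$, and is at least $-T^2$.

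For $\xi\in\mathbb R^N$, put $\xi_0=T$ and $\beta_i(\xi)=\xi_{i-1}-\xi_i-1$. Let $I_1$ and $I_2$ be the odd and even indices. Let $y_1$ and $y_2$ be disjoint blocks of $n$ coordinates of $y$. Set
$$g_j(\xi,y)=\Gamma_{I_j}(\beta(\xi),y_j)+\sum_{i\in I_j}V(\xi_i),\qquad\Psi(\xi)=\max_y\Big\{g_1+g_2-\frac\nu2\|y\|^2\Big\}.$$

### C.1. Useful Lemma

**Lemma C.1.** *On $\mathcal G$, the function $\Gamma_I$ is convex in $\beta$ and concave in $y$. Its gradient is $(\theta\beta_++z,\,-p)$ and is $C$-Lipschitz.*

*Proof.* Convexity and concavity follow from the definition. By Eq. (11), the displayed vectors are a subgradient in $\beta$ and a supergradient in $y$. It suffices to show that they are $C$-Lipschitz.

We first bound the support of $z$. If $z\ne0$, then $s>0$. Let $I'$ be a subset of the support of size at most $72T^3$. Since $r_i\ge0$ on $I'$,
$$\gamma s\sqrt{|I'|}\le\|\beta_+\|+2\|p\|\le3\rho\le6s.$$
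So $|I'|\le36T^3$, and therefore $z$ is $36T^3$-sparse.

Now take two arguments of $\Gamma_I$, and let a dot denote the difference of corresponding quantities. Put $X=\|(\dot p,\dot s)\|$. The vector $\dot z$ is $72T^3$-sparse, so Eq. (11) gives
$$\|\dot z\|\le2\|A\dot z\|\le2\|\dot y\|+6\|\dot\beta\|+6X.$$
Pair the difference of Eq. (11) with $(\dot p,\dot s)$, and use the monotonicity $\langle\dot z,\dot r\rangle\ge0$. This yields
$$X^2\le(3\|\dot\beta\|+\|\dot y\|)X+\|\dot z\|\|\dot\beta\|.$$
The two inequalities give $X+\|\dot z\|\le C(\|\dot\beta\|+\|\dot y\|)$. Finally, $\theta\beta_+=\nabla_\beta J$ is Lipschitz in $(\beta,p,s)$. ∎

**Lemma C.2.** *There is an absolute constant $c\in(0,1)$ such that, on $\mathcal G$, $\xi_N\le\frac14$ implies $\|\nabla\Psi(\xi)\|>cT^{3/2}$.*

*Proof.* Suppose $\xi_N\le\frac14$ and that $e=\nabla\Psi(\xi)$ has norm at most $cT^{3/2}$. The constants $C$ below do not depend on $c$.

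Evaluate $(\theta,p,s,z)$ at the maximizing $y$, separately for each parity class. Danskin's theorem gives
$$e_i=V'(\xi_i)+\phi_{i+1}-\phi_i,\qquad\phi_i=\theta(\beta_i)_++z_i\ge0,\qquad\phi_{N+1}=0.$$
Optimality of $y$ gives $p=-\nu y_j$. With Eq. (11), this gives $p=-\nu'Az$ for some $0<\nu'\le\nu$. Hence
$$\|p\|\le\nu\|z\|_1,\qquad-\nu(z_i+\gamma\|z\|_1)\le\langle a_i,p\rangle\le\nu\gamma\|z\|_1\le\gamma s.\tag{13}$$
In particular, $r_i\le\beta_i$. So $\phi_i=0$ whenever $\beta_i<0$.

*Step 1: remove the overshoot.* Let $h_i=(\xi_i-T)_+$, so that $h_0=0$. Summation by parts gives
$$\langle e,h\rangle=\|h\|^2+\sum_i\phi_i(h_{i-1}-h_i)\ge\|h\|^2.$$
Thus $e'=2h-e$ has norm at most $3cT^{3/2}$, and
$$e'_i=v(\xi_i)+\phi_i-\phi_{i+1}.$$

*Step 2: bound the multipliers.* Cut $\{0,\dots,N\}$ into blocks, separating $i-1$ from $i$ whenever $\beta_i<0$. For a block $B$, let $n_B$ be its size and $E_B$ the norm of $e'$ on $B\setminus\{0\}$. Sum the last display from any index to the end of $B$. Since $v(\xi_0)=0$,
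$$\max_{i\in B\setminus\{0\}}\phi_i\le\sqrt{n_B}\,E_B,\qquad\sum_{i\in B}v(\xi_i)\le\sqrt{n_B}\,E_B.\tag{14}$$

The values $\xi_i$ in a block are 1-separated. So at most $4t+\frac52$ of them have $v\le t$. If $n_B\ge3$, taking $t=n_B/30$ gives $\sum_Bv\ge n_B^2/900$.

If $n_B=2$, either one value has $v>\frac15$, or one value is within $\frac15$ of $T$ and the other is within $\frac12$ of 0. In the latter case, $\phi_i\ge\beta_i\ge1$ at the second index. In all cases, Eq. (14) yields
$$n_B^{3/2}\le900\,E_B\qquad\text{whenever }n_B\ge2.\tag{15}$$
Also, $\phi$ vanishes on singleton blocks. Eqs. (14)–(15) now give
$$\|\phi\|_1\le900\|e'\|^2\le Cc^2T^3,\qquad\|\phi\|_\infty\le10\|e'\|^{4/3}\le Cc^{4/3}T^2.\tag{16}$$

*Step 3: bound the slopes.* For small $c$, Eq. (16) gives $z_i<T^2$, so $r_i\le0$ for all $i$. Let $\beta^*=\max_i(\beta_i)_+$, and note that $\|\beta_+\|^2\le\beta^*\|\phi\|_1$. Using $\beta_i\le\gamma s-\langle a_i,p\rangle$ with Eqs. (12)–(13),
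$$\beta^*\le\sqrt{\beta^*\gamma^2\|\phi\|_1}+3\gamma^2\|\phi\|_1+\nu\|\phi\|_\infty.$$
By Eq. (16), $\beta^*\le1$ when $c$ is small.

*Step 4: contradiction.* The sequence $\xi$ goes from $T$ to at most $\frac14$ and falls by at most 2 per index. At least $T/5$ indices therefore have $\xi_i\in[T/4,3T/4]$, where $v\ge T/5$. So $\sum_iv(\xi_i)^2\ge T^3/125$.

On the other hand, the values of $v$ within a block differ by at most $2(n_B-1)$. By Eqs. (14)–(15),
$$\sum_{i\in B}v(\xi_i)^2\le2E_B^2+8n_B(n_B-1)^2\le CE_B^2.$$
Summing over blocks gives $T^3/125\le Cc^2T^3$, which is false for small $c$. ∎

**The instance.** Put $r=NT^2/c$ and $\epsilon_0=cT^{3/2}/6$. Fix a smooth concave function $\varpi$ with $\varpi(t)=t$ for $t\le2$ and $\varpi(t)=3$ for $t\ge4$. Define
$$\Pi(x)=r\,\varpi(\|x\|/r)\,\frac x{\|x\|},\qquad\xi(x)=\xi^0+W^\top\Pi(x),\qquad\xi_i^0=(T-i)_+.$$
Thus $\Pi$ is the identity on the ball of radius $2r$, and $\|\Pi\|\le3r$.

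Groups 1 and 2 are the first and last $K'=\lceil K/3\rceil$ workers of the line. Their distance is $D'=K-2K'+1\ge D/4$. Every worker holds the function
$$\tfrac12(\|x\|-r)_+^2-\tfrac\nu2\|y\|^2,$$
and each worker in group $j$ adds $\frac K{K'}\,g_j(\xi(x),y)$ to it.

**Lemma C.3.** *On $\mathcal G$, each local function is $L_0$-smooth for an absolute constant $L_0\ge1$, is $\nu$-strongly concave in $y$, and has gradient norm at most $C\epsilon_0$ at the origin. Moreover, $F(0)-\inf F\le NT^2$, and*
$$\|\nabla F(x)\|\le\epsilon_0\quad\Longrightarrow\quad\langle w_N,\Pi(x)\rangle>\tfrac14.$$

*Proof.* We have $\|D\Pi\|\le1$ and $\|D^2\Pi\|\le C/r$. Since $z_i\le T^2$, we also have $\|\nabla_\xi g_j(\xi(x),y)\|\le Cr$ for all $x$ and $y$. Smoothness follows from Lemma C.1 and the chain rule, and strong concavity follows from the same lemma.

At the origin, $\beta\le0$, so $p$, $s$ and $z$ vanish. Only $V'$ contributes to the gradient, and $\|V'(\xi^0)\|\le T^{3/2}$.

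Write $\Psi=\Omega+\sum_iV(\xi_i)$. The function $\Omega$ is convex. Taking $y=0$ shows that $\Omega\ge0$, and taking $(p,s)=0$ shows that $\Omega(\xi^0)=0$. Since $F(x)=\Psi(\xi(x))+\frac12(\|x\|-r)_+^2$, this gives the bound on the gap.

Next, $V'(t)(t-\xi^0_i)\ge-T^2$ for all $t$, so $\langle\nabla\Psi(\xi),\xi-\xi^0\rangle\ge-NT^2$. The vector $D\Pi(x)x$ is $\Pi(x)$ times a number in $[0,1]$. Therefore
$$\langle\nabla F(x),x\rangle\ge(\|x\|-r)_+\|x\|-NT^2.$$
If $\|\nabla F(x)\|\le\epsilon_0$, it follows that $(\|x\|-r)_+\le\epsilon_0+c\le2\epsilon_0<r$. So $\Pi$ is the identity near $x$, and $\|W\nabla\Psi\|\le3\epsilon_0$. Thus $\|\nabla\Psi\|\le cT^{3/2}$, and Lemma C.2 applies. ∎

**Lemma C.4.** *Suppose that*
$$n\ge CT^3\ln(QN),\qquad d\ge Cr^2(S+\ln(QN)),\qquad R\le\frac{(N-T)D'}{10\,\delta}.$$
*Then every $(R,S,Q)$-protocol finds an $\epsilon_0$-stationary point with probability at most $1/3$ on some instance in $\mathcal G$.*

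*Proof.* The *time* of a step is the number of rounds completed before it. Draw the erasure coins in advance, for every worker and every round. Say that group $j$ *owns* the indices in $I_j$.

Set $t_i=0$ for $i\le T$. For $i\ge T$, let $t_{i+1}$ be the first time at which information held by the owner of $i$ at time $t_i$ can reach the other group through unerased messages. Then $t_N$ is a sum of $(N-T)D'$ independent geometric variables with parameter $\delta$. By Markov's inequality,
$$\Pr(t_N\le R)=\Pr\big(\mathrm{Bin}(R,\delta)\ge(N-T)D'\big)\le0.1.$$
From now on, condition on the erasures and on the protocol's randomness.

*The truncated run.* Answer a query of group $j$ at time $t$ with $I_j$ replaced by $I_j(t)=\{i\in I_j:t_i\le t\}$. Use the gradient formula of Lemma C.1, with the least-norm multiplier $z$. This defines the answer even outside $\mathcal G$. It involves only $a_i$, $w_i$ and $w_{i-1}$ for $i\in I_j(t)$.

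Let $(x,y)$ be such a query, and let $p$ be its minimizer. Call the query *blind* if, for every $i\in I_j\setminus I_j(t)$,
$$\langle a_i,p\rangle\le\tfrac\gamma2\|p\|,\qquad|\langle w_i,\Pi(x)\rangle|\le\tfrac14,\qquad|\langle w_{i-1},\Pi(x)\rangle|\le\tfrac14.\tag{17}$$

Before time $t_i$, the truncated run is independent of $a_i$ and $w_i$. By Hoeffding's inequality, the first two conditions fail with probability at most $e^{-n\gamma^2/8}$ and $2e^{-d/(288r^2)}$, for each query and index.

For the third condition, fix a string in $\{0,1\}^S$ and replay the truncated run with the side bits forced to equal that string. The schedule is then fixed. The vector $w_{i-1}$ enters the answers of its owner only from time $t_{i-1}$, and the answers of group $j$ only from time $t_i$. By the definition of $t_i$, the view of group $j$ before $t_i$ is independent of $w_{i-1}$. The same Hoeffding bound applies to the replay.

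The truncated run coincides with one of these $2^S$ replays. Hence all its queries are blind, except with probability
$$QN\big(e^{-n\gamma^2/8}+2^{S+2}e^{-d/(288r^2)}\big)\le0.1.$$

*Comparison with the true run.* An omitted index has $i>T$, so $\xi^0_{i-1}=\xi^0_i=0$. At a blind query, $\beta_i\le-\frac12$ and $V(\xi_i)=V'(\xi_i)=0$. Restoring this index does not change $\rho$. By Eqs. (12) and (17),
$$r_i\le-\tfrac12+\tfrac\gamma2\|p\|-\gamma s<0.$$
So the same $(p,s)$, with $z$ extended by zeros, satisfies the optimality conditions for $I_j$. On $\mathcal G$, the true and truncated answers agree. If all queries are blind, the two runs agree by induction.

If $t_N>R$, the truncated output $x$ is independent of $w_N$. Then $\langle w_N,\Pi(x)\rangle>\frac14$ has probability at most $0.1$. By Lemma C.3, the probability that $\mathcal G$ holds and the protocol succeeds is at most $0.3$. Since $\Pr(\mathcal G)\ge0.9$, the claim follows. ∎

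### C.2. Proof of Theorem 4.5

For a small absolute constant $c_2>0$, set
$$T=\Big\lfloor c_2\min\big\{\sqrt\kappa,(q/\ln Q)^{1/3}\big\}\Big\rfloor,\qquad N=\Big\lfloor\frac{c^2TM}{36L_0}\Big\rfloor.$$

First suppose that $T\ge16$. For large $C_1$, we have $N\ge2T$. With $\varsigma=L_0\epsilon/(L\epsilon_0)$, replace each local function by
$$\frac{L\varsigma^2}{L_0}\,f^{(k)}(x/\varsigma,y/\varsigma).$$
This multiplies gradients by $\epsilon/\epsilon_0$. By Lemma C.3, the new instance is $L$-smooth and has strong concavity $L/(L_0T^2)\ge\mu$. Its initial gradients have norm at most $C\epsilon\le G_0$, and its gap is at most
$$\frac{36L_0}{c^2}\cdot\frac NT\cdot\frac{\epsilon^2}L\le\Delta.$$
Assumptions 4.1–4.3 therefore hold with an exact oracle.

Since $N\le CQ$, a small $c_2$ ensures $n\ge CT^3\ln(QN)$. Since $r^2\le CM^2T^6\le C\kappa^3M^2$, the hypothesis on $d_x$ gives the second condition of Lemma C.4. Hence any protocol that solves all instances has
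$$R>\frac{(N-T)D'}{10\,\delta}\ge c_1\,\frac D\delta\,M\,\mathcal H(Q).$$

Now suppose the formula gives $T<16$. Then $\mathcal H(Q)$ is bounded by an absolute constant. Set $T=16$, define $N$ as above, and replace $\Gamma_I$ by $\frac12\|\beta_+\|^2$. The dual variable is now decoupled, and after rescaling we use $-\frac\mu2\|y\|^2$ as the dual term.

All conditions on $A$ and $n$ can be dropped. The proof of Lemma C.2 holds with $z=0$ and $\theta=1$; its Step 3 reduces to $\beta^*\le\|\phi\|_\infty\le1$, which follows from Eq. (16). Lemmas C.3 and C.4 are otherwise unchanged. They give $R=\Omega(DM/\delta)$, which is the claim in this case. ∎
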